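# An Achilles' Heel of Bounded-Depth Frege: Random True QBFs of Logarithmic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Term-resolution proves a quantified Boolean formula (QBF) true by collecting models of its matrix, and it may need exponentially many. Refuting the negation can be exponentially more efficient. This paper shows that on random formulas with wide clauses this advantage essentially disappears, even if the negation is refuted in bounded-depth Frege with universal reduction.

We consider $\forall\exists$ formulas of the Chen–Interian model with $n$ existential variables and a sufficiently large polynomial number of universal ones. Each clause has a constant number of universal literals and a sufficiently large logarithmic number of existential literals. At every fixed density strictly between the trivially true phase and the false phase, refutations of the negation of any constant depth have size $2^{n^{\Omega(1)}}$ with high probability. If the polynomial is large enough for the depth and for $\varepsilon$, the bound is $e^{(\kappa-\varepsilon)n}$. The explicit constant $\kappa$ does not depend on the depth. It is attained by simply collecting existential assignments, provided that propositional inferences are free.

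For clauses with one universal literal, and in a narrow window just below the truth threshold, we also prove a $2^{n^{\Omega(1)}}$ bound when gates counting modulo a prime are allowed.

## 1 Introduction

Proof complexity tells us which answers a solver can certify efficiently, and random formulas tell us whether hard inputs are the exception or the rule. Chvátal and Szemerédi showed that sparse random unsatisfiable formulas are hard for resolution [9]. No such question arises for satisfiable formulas, since a model is a short certificate. For *quantified Boolean formulas* (QBFs), both answers need a proof. This paper is concerned with the answer "true".

The classical calculus for true QBFs is *term-resolution* [15], which starts from models of the matrix. Janota showed that it needs $2^w$ leaves if every model has at least $w$ universal literals [19], in line with the experience that conjunctive normal form harms solvers [1]. He proposed *negation-refutation* as a remedy and proved that it can be exponentially more efficient. The remedy becomes much stronger if the negation is refuted in $\mathsf{AC}^0$-Frege+$\forall$red or $\mathsf{AC}^0[p]$-Frege+$\forall$red. These systems were studied by Beyersdorff, Bonacina, Chew, and Pich, who obtained lower bounds for formulas built around a hard function [4]. Beyersdorff, Blinkhorn, and Hinde gave lower bounds for certain random *false* QBFs in resolution, cutting planes, and polynomial calculus [3]. Like Janota, they count the responses that a strategy must have. Such a count alone says nothing about Frege systems: the formula $\forall X\exists Y.\bigwedge_i(x_i\leftrightarrow y_i)$ needs $2^n$ responses and has a short proof.

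This paper asks whether the remedy helps on a *typical* true formula. We use the standard model of Chen and Interian [7], with $n$ existential and $n^b$ universal variables, where $b$ is a large constant. There are $\alpha2^kn$ clauses. Each has a constant number $a$ of universal literals and $k$ existential literals, where $k$ is a large multiple of $b\log n$. The formulas thus have polynomial size. For $\alpha<\ln2$, one existential assignment satisfies the matrix outright. For $\alpha>2^a\ln2$, the formula is false.

The main result (Theorem 2) covers the whole interval in between. With high probability the formula is true, and its negation-refutations of every constant depth have size $2^{n^{\Omega(1)}}$. When $b$ is large enough for the depth, the size is at least $e^{(\kappa-\varepsilon)n}$ for an explicit $\kappa=\kappa(a,\alpha)$. On the other hand, $e^{(\kappa+\varepsilon)n}$ existential assignments answer all universal ones, and for $a=1$ there is a term-resolution proof with that many leaves. So bounded-depth Frege does essentially no better than model generation.

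The main obstacle is the feature that lets negation-refutation handle circuit definitions in [19]. The strategy extracted from a refutation sets the existential variables one at a time, and each value may depend on the previous ones. Below the threshold, linearly many variables are left over and can store intermediate results. The strategy as a whole therefore has *unbounded* depth. We overcome this with a general theorem (Theorem 1), which extends the $2^w$ bound to such strategies when different existential assignments mostly rely on different universal variables. Its proof adapts Rossman's idea of locating the first gate that depends substantially on a planted structure [23]; see [8] for recent bounds of a similar kind on ordinary circuits. Here dependence is measured by degree on a subcube, which also lets us follow the adaptive choices of the strategy.

The second result (Theorem 4) adds gates counting modulo a prime. For $a=1$, and at a relative distance $\Theta(\log n/n)$ below the truth threshold, constant-depth refutations still have size $2^{n^{\Omega(1)}}$. The proof combines down-compression with a dimension argument in the tradition of Smolensky [25].

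We know of no published superpolynomial bound for these systems on random true formulas of this model. Bounded-depth Frege has been studied on unsatisfiable random CNFs [10, 16], and logarithmic width is also the setting of the cutting planes bounds in [11, 18]. Those bounds concern propositional reasoning, which is free in our setting. Random instances are also known to be hard for shallow circuits and low-degree polynomials [6, 13, 14], but those results do not cover the strategies that arise here.

## 2 Preliminaries

All formulas have the form $\Phi=\forall X\exists Y.\,\phi$, where $\phi$ is in CNF, $|X|=N$, and $|Y|=n\ge3$. Assignments are written $x\in\{0,1\}^N$ and $y\in\{0,1\}^n$. Every clause has a universal part and an existential part. For an assignment $y$ we define:

- $K_y$, the set of (indices of) clauses whose existential part is falsified by $y$;
- $V_y$, the set of universal variables occurring in these clauses;
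- $q_y=\Pr_x[\phi(x,y)=1]$, where $x$ is uniform.

The function $\phi(\cdot,y)$ depends only on $V_y$. We write $\log$ for the binary logarithm and $H$ for the binary entropy. For $\delta<1/2$, a Hamming ball of radius $\delta n$ has at most $2^{H(\delta)n}$ points.

### 2.1 Term-Resolution and Covers

A *cover* of $\Phi$ is a set $\mathcal Y\subseteq\{0,1\}^n$ such that for every $x$ some $y\in\mathcal Y$ satisfies $\phi(x,y)$. The least size of a cover corresponds to the *cost* of [3].

The leaves of a term-resolution proof are models of $\phi$, and they yield a cover [19, Lemma 1]. The converse holds if every clause has one universal literal. In that case each $y$ with $q_y>0$, together with the universal literals of $K_y$, forms a model. For a cover, the $\exists$-reductions of these models form a tautological DNF, from which resolution derives the empty term.

### 2.2 Negation-Refutation in Bounded-Depth Frege

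*Circuits* have negations, and conjunctions and disjunctions of unbounded fan-in. Size counts nodes and wires. Depth ignores negations. $\mathrm{MOD}_p$ gates are allowed only where stated.

As in [19], the formula $\mathrm{Neg}(\Phi)$ has a fresh variable $n_C$ for each clause $C$. Its matrix consists of the clauses $\bar l\lor n_C$ for $l\in C$ and the clause $\bigvee_C\bar n_C$. Its prefix is $\exists X\forall y_1\dots\forall y_n$, with each $\exists n_C$ inserted somewhere after the variables of $C$. We let the prover choose both the order $y_1,\dots,y_n$ and the positions of the $n_C$.

**Definition 1.** A *depth-$d$ negation-refutation* of $\Phi$ is a sequence of circuits of depth at most $d$, called lines, that ends in the constant $0$. Each line is either

1. a logical consequence of the earlier lines and the matrix of $\mathrm{Neg}(\Phi)$, or
2. a *reduction* $F[y_i/B]$, where $F$ is an earlier line whose innermost variable is $y_i$, and $B$ is a circuit on variables preceding $y_i$.

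Its *size* is the total size of its lines.

This is $\mathsf{AC}^0$-Frege+$\forall$red [4] with free propositional inferences, as in [3, 5]. With $\mathrm{MOD}_p$ gates it is the corresponding version of $\mathsf{AC}^0[p]$-Frege+$\forall$red. Our lower bounds therefore hold for the usual systems. Up to a polynomial factor, they also hold for negation-refutation by Q-resolution or QU-resolution.

A *strategy* is a sequence of functions $f_i(x,y_1,\dots,y_{i-1})$ that set $y_1,\dots,y_n$ in turn. It is *winning* if the result satisfies $\phi$ for every $x$. For a string $v$ of length at most $n$, let $A_v$ be the set of those $x$ on which the first $|v|$ moves are $v$.

A strategy is *$(S,d)$-simple* if two conditions hold. First, the $f_i$ are computed by separate circuits of fan-in two with at most $S$ nodes in total; in particular $S\ge n$. Second, the function at each node also has a circuit of depth $d$ and size at most $S^2$.

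The next lemma is the strategy extraction of [4]. We include the proof because we need a near-linear size bound.

**Lemma 1.** *Suppose the clauses of $\Phi$ have at most $\ell$ literals. A depth-$d$ negation-refutation of size $S_0$ yields an $(O(\ell S_0+n),\,d+3)$-simple winning strategy. If the refutation has $\mathrm{MOD}_p$ gates, it yields a winning strategy in which each $f_i$ has a circuit with such gates, of depth $d+3$ and size $O(\ell^2S_0^2)$.*

*Proof.* Substitute $C$ for each $n_C$. The depth grows by at most one and the size by a factor $O(\ell)$. Lines of the first kind now follow from $\lnot\phi$ and the earlier lines. Reductions remain valid, because the variables of $C$ precede $n_C$.

Let $F_1,F_2,\dots$ be the lines obtained by reducing $y_i$, in order, and let $B_1,B_2,\dots$ be the circuits substituted. Put
$$f_i=\bigvee_j\Big(\lnot F_j\land B_j\land\bigwedge_{j'<j}F_{j'}\Big).$$
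Consider a play of this strategy and the first line that it falsifies. If this line were a reduction $F[y_i/B]$, then $y_i$ would have the value of $B$, and the earlier line $F$ would be false. So the line is of the first kind, and the play satisfies $\phi$.

The displayed circuit has depth at most $d+3$ and size $O(\ell^2S_0^2)$. In the absence of $\mathrm{MOD}_p$ gates, replace each gate by a chain of binary gates, using one shared chain for the conjunctions $\bigwedge_{j'<j}F_{j'}$. This takes $O(\ell S_0+n)$ nodes over all $i$. Each new node computes a conjunction or disjunction of some inputs of an old gate. ∎

### 2.3 Random Formulas

A *random formula* has $m$ independent clauses. Each clause consists of $a$ distinct universal variables and $k$ distinct existential variables, all chosen uniformly and with uniform signs [7]. The number $a\ge1$ is a constant. We call the parameters *$C$-admissible* if
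$$N=\lceil n^b\rceil\ \text{ for a constant } b\ge C,\qquad C\log N\le k=O(\log n).$$
"With high probability" (w.h.p.) refers to $n\to\infty$.

Let $m=\lceil\alpha2^kn\rceil$ for a constant $\alpha$. If $\alpha<\ln2$, the existential parts alone are satisfiable w.h.p. [12], so there is a cover of size one. If $\alpha>2^a\ln2$, the formula is false w.h.p., because a fixed $x$ has $2^n(1-2^{-a-k})^m=o(1)$ answers in expectation.

### 2.4 Tools

A *$\theta$-random restriction* leaves each variable free with probability $\theta$, independently, and sets the others uniformly.

**Fact 1** ([17, Theorem 1.1], applied to the unfolded circuit). For each $d$ there is a constant $c$ with the following property. If $g$ has a circuit of depth $d$ and size $S\ge2$, then its $\theta$-random restriction has decision-tree depth at least $j$ with probability at most $(\theta c\log^dS)^j$.

**Fact 2** (Janson's inequality [20, Theorem 2.14]). Let $R$ contain each element of a finite set independently with probability $t$, and let $K_1,K_2,\dots$ be nonempty subsets. Let $\mu=\sum_it^{|K_i|}$. Let $\Delta$ be the sum of $t^{|K_i\cup K_j|}$ over ordered pairs $i\ne j$ with $K_i\cap K_j\ne\emptyset$. Then $R$ contains no $K_i$ with probability at most $\exp(-\mu^2/(2\mu+2\Delta))$.

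**Fact 3** (Razborov, Smolensky [22, 24]). Fix a prime $p$ and a depth $d$. A depth-$d$ circuit of size $S$ with $\mathrm{MOD}_p$ gates agrees, on all but an $\eta$ fraction of inputs, with a $0/1$-valued polynomial over $\mathbb F_p$ of degree $O(\log(S/\eta))^d$.

## 3 The Heel in Bounded Depth

This section first proves a lower bound for a general class of formulas and then applies it to random ones.

**Definition 2.** A formula is *$(h,L)$-scattered* if every set of $h$ universal variables is contained in $V_y$ for at most $L$ assignments $y$.

For $V\subseteq X$, a *$V$-cube* is the set obtained by fixing all universal variables outside $V$. In this section, the *degree* of a function on a cube is the degree of its restriction as a multilinear polynomial over $\mathbb F_2$. For $J\subseteq X$, let $\partial_Jg(x)$ be the coefficient of $\prod_{i\in J}z_i$ in the polynomial $z\mapsto g(x\oplus z)$. We use three elementary properties.

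- **(D1)** Negation preserves degree. The degree of $g\land g'$ or $g\lor g'$ is at most the sum of the two degrees.
- **(D2)** A nonzero function of degree $j$ on a cube is $1$ on at least a $2^{-j}$ fraction of that cube.
- **(D3)** If $g$ has degree $j\ge1$ on a $V$-cube, then some $J\subseteq V$ of size $j$ has $\partial_Jg(x)=1$ at *every* point $x$ of the cube. This is because shifts preserve the monomials of top degree.

Fix $d$, an integer $h\ge2$, and an $(S,d)$-simple strategy with $S\le2^n$. For a string $v$ with $|v|<n$, define a list $G_v$ of functions of $x$. It contains the functions at the nodes of the circuit for $f_{|v|+1}$, in evaluation order, with the previous moves fixed to $v$. These are followed by the indicators of $A_{v0}$ and $A_{v1}$.

Let $G(x)$ be the union of the lists $G_v$ with $x\in A_v$. These are the functions that the strategy evaluates on input $x$, and $|G(x)|\le S+2n\le3S$. Finally, let
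$$P(x)=\{(g,J)\;:\;g\in G(x),\ h\le|J|\le2h,\ \partial_Jg(x)=1\}.$$
We show that $P(x)$ is small on average, and that every response of the strategy must contribute to it. The first step counts coefficients through random restrictions, much as in [26].

**Lemma 2.** $\mathbb E_x|P(x)|\le S\,(c\,n\log^{d+1}S)^{2h}$, *where $c$ depends only on $d$.*

*Proof.* The lists $G_v$ contain $\Gamma\le2^n(S+2)\le2^{2n+1}$ functions altogether. Each has a circuit of depth $d+1$ and size $O(S^3)$.

Let $R\subseteq X$ contain each variable with probability $\theta$, independently of $x$. The $R$-cube through $x$ is then a $\theta$-random restriction. Let $\tau$ be the largest decision-tree depth of the $\Gamma$ functions on this cube. By Fact 1, we can choose $\theta=\Omega(1/\log^{d+1}S)$ so that $\Pr[\tau\ge j]\le\Gamma4^{-j}$ for all $j$. Hence $\mathbb E\,2^\tau\le2\Gamma$, and Jensen's inequality gives
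$$\mathbb E\,(1+2/n)^\tau\le\mathbb E\,(2^\tau)^{3/n}\le(2\Gamma)^{3/n}\le2^8.$$

Give a monomial of degree $j$ the weight $n^{-j}$. The monomials of a function of decision-tree depth $\tau$ have total weight at most $(1+2/n)^\tau$. This follows by induction from $g=g_0+z_ig_0+z_ig_1$, where $z_i$ is the first query and $g_0,g_1$ are computed by the subtrees.

Apply this to $z\mapsto g(x\oplus z)$, with $z$ supported on $R$, for each $g\in G(x)$. At most $3S\,n^{2h}(1+2/n)^\tau$ pairs $(g,J)\in P(x)$ have $J\subseteq R$. Each pair has this property with probability at least $\theta^{2h}$ over $R$. Therefore $\mathbb E|P(x)|\le3\cdot2^8S\,(n/\theta)^{2h}$. ∎

**Lemma 3.** *Suppose that the strategy is winning and that $q_y\le2^{-h}$. Let $Q$ be a $V_y$-cube that meets $A_y$. Then for at least a $2^{-h}$ fraction of the points $x\in Q$, the set $P(x)$ contains a pair $(g,J)$ with $J\subseteq V_y$.*

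*Proof.* All points of $A_y$ satisfy $\phi(\cdot,y)$, so $A_y$ occupies at most a $q_y$ fraction of $Q$. By (D2), its indicator has degree at least $h$ on $Q$. Hence there is a shortest prefix $v$ of $y$ such that $G_v$ contains a function of degree at least $h$ on $Q$. Let $g$ be the first such function in $G_v$.

The indicator of $A_v$ has degree less than $h$ on $Q$. Indeed, it is constant if $v$ is empty, and otherwise it belongs to the list of a shorter prefix. It is nonzero on $Q$ because $A_y\subseteq A_v$. By (D2), the set $A_v$ occupies at least a $2^{-h}$ fraction of $Q$. At all these points $g\in G(x)$.

Variables and constants have degree less than $h$. So, up to negations, $g$ is a conjunction or disjunction of two functions, each of which is earlier in $G_v$ or is the indicator of $A_v$. By (D1), the degree of $g$ on $Q$ lies between $h$ and $2h$. Now (D3) supplies the set $J$. ∎

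**Theorem 1.** *Let $h\ge2$. Let $\Phi$ be $(h,L)$-scattered, with $q_y\le2^{-h}$ for all $y$. If $\Phi$ has an $(S,d)$-simple winning strategy with $S\le2^n$, then there are numbers $e_y\in[0,1]$ such that*
$$\sum_yq_ye_y\ge1\qquad\text{and}\qquad\sum_ye_y\le S\,L\,(c\,n\log^{d+1}S)^{2h},$$
*where $c$ depends only on $d$. In particular, if $q_y\le2^{-w}$ for all $y$, then $S\,L\,(c\,n\log^{d+1}S)^{2h}\ge2^w$.*

*Proof.* Let $e_y$ be the fraction of $V_y$-cubes that meet $A_y$. Then $\Pr[x\in A_y]\le q_ye_y$. The sets $A_y$ partition $\{0,1\}^N$, which gives the first inequality. By Lemma 3,
$$e_y\le2^h\Pr_x[\text{some }(g,J)\in P(x)\text{ has }J\subseteq V_y].$$
Each $J$ with $|J|\ge h$ lies in at most $L$ of the sets $V_y$. Hence $\sum_ye_y\le2^hL\,\mathbb E|P(x)|$, and Lemma 2 finishes the proof. ∎

### 3.1 Random Formulas Are Scattered

Let $W=m2^{-k}$, the expected size of $K_y$. For $0\le\omega\le\alpha$ define the increasing function
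$$\sigma(\omega)=\ln2-\alpha+\omega-\omega\ln(\omega/\alpha).$$
If $y$ and $y'$ are at distance $j$, the probability $r$ that both falsify the existential part of a random clause satisfies
$$r=2^{-k}\binom{n-j}{k}\Big/\binom nk\le2^{-k}e^{-jk/n}.\tag{1}$$
Let $\mathrm{rep}(y,y')$ be the number of clauses in $K_y\cup K_{y'}$ that share a universal variable with an earlier clause of that set. Put $h_0=\lceil6n/\log N\rceil$, and note that $h_0=o(n)$.

**Lemma 4.** *Fix $\alpha>0$ and $0<\delta<1/2$. Let the parameters be $C$-admissible with $C\ge\max(5,2/\delta)$, and let $\alpha n\le W\le2^an$. Then w.h.p.:*

- (a) *for each integer $0\le w\le\alpha n$, at most $n^2e^{n\sigma(w/n)}$ assignments have $|K_y|\le w$;*
- (b) *$|K_y|\le2^{a+3}n$ for all $y$;*
- (c) *$\mathrm{rep}(y,y')<h_0$ for all $y,y'$, including $y=y'$;*
- (d) *the formula is $(2ah_0,\,2^{H(\delta)n})$-scattered.*

*Proof.* (a) For $0<u\le1$ we have $\Pr[|K_y|\le w]\le u^{-w}\,\mathbb E\,u^{|K_y|}\le u^{-w}e^{-\alpha n(1-u)}$. Take $u=w/(\alpha n)$, or let $u\to0$ if $w=0$. The expected number of assignments with $|K_y|\le w$ is then at most $e^{n\sigma(w/n)}$. Apply Markov's inequality to each of the $O(n)$ values of $w$.

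(b) For $j=2^{a+3}n$ we have $\Pr[|K_y|\ge j]\le(eW/j)^j\le2^{-j}$. Take a union bound over $y$.

(c) Fix existential parts that satisfy (b), and expose the universal parts in order. Each of the $O(n)$ clauses in $K_y\cup K_{y'}$ meets an earlier one with conditional probability $O(n/N)$. Since $N\ge n^5$,
$$\Pr[\mathrm{rep}(y,y')\ge j]\le\big(O(n^2)/N\big)^j\le N^{-j/2}.\tag{2}$$
For $j=h_0$ this is at most $2^{-3n}$, and there are $2^{2n}$ pairs.

(d) Let $y,y'$ be at distance at least $\delta n$. By (1), $\mathbb E|K_y\cap K_{y'}|\le We^{-\delta k}\le N^{-2}$. So $|K_y\cap K_{y'}|\ge h_0$ has probability at most $N^{-2h_0}\le2^{-3n}$, and w.h.p. it happens for no such pair.

A variable of $V_y\cap V_{y'}$ occurs in a clause of $K_y\cap K_{y'}$ or in two different clauses of $K_y\cup K_{y'}$. Together with (c), this gives $|V_y\cap V_{y'}|<2ah_0$. Hence the assignments whose $V_y$ contains a given set of $2ah_0$ variables all lie in one ball of radius $\delta n$. ∎

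### 3.2 Matching Bounds

Let $\ln2<\alpha<2^a\ln2$ and put $\beta=-\ln(1-2^{-a})$. On the interval $[0,\alpha e^{-\beta}]$, the function $\sigma(\omega)-\beta\omega$ increases strictly from $\ln2-\alpha<0$ to $\ln2-\alpha2^{-a}>0$. Let $\omega^*$ be its root there and define
$$\kappa=\beta\omega^*=\sigma(\omega^*).$$
Then $0<\kappa<\ln2$. For example, $a=\alpha=1$ gives $e^{\kappa}\approx2^{0.131}$.

**Theorem 2.** *Fix $a\ge1$, $\ln2<\alpha<2^a\ln2$, and $0<\varepsilon<\kappa$. There is a constant $C$ such that, for $C$-admissible parameters, $m=\lceil\alpha2^kn\rceil$, and every fixed $d$, the following hold w.h.p.*

1. *The random formula is true. It has a cover and a depth-2 negation-refutation, both of size at most $e^{(\kappa+\varepsilon)n}$. If $a=1$, it has a term-resolution proof with at most that many leaves.*
2. *Every depth-$d$ negation-refutation has size at least*
$$\min\Big\{e^{(\kappa-\varepsilon)n},\ 2^{N^{1/(C(d+4))}}\Big\}.$$
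*This is always $2^{n^{\Omega(1)}}$, and it equals $e^{(\kappa-\varepsilon)n}$ if $b\ge C(d+4)$.*

*Proof.* Choose $0<\omega_0<\omega_1<\omega^*<\omega_2<\alpha e^{-\beta}$ with
$$\sigma(\omega_0)<0,\qquad\beta\omega_1>\kappa-\varepsilon/4,\qquad\sigma(\omega_2)<\kappa+\varepsilon/2.$$
Choose $0<\delta<1/2$ so that $H(\delta)$ is smaller than both $\varepsilon/4$ and $\sigma(\omega_2)-\beta\omega_2$. Let $C=\max(5,\,2/\delta,\,336a/\varepsilon)$. The conclusions of Lemma 4 hold w.h.p.

*Lower bound.* By Lemma 4(c), at least $|K_y|-h_0$ clauses of $K_y$ have pairwise disjoint sets of universal variables. Therefore
$$q_y\le e^{-\beta(|K_y|-h_0)}.$$
By Lemma 4(a), every $y$ has $|K_y|>\omega_0n$. So $q_y\le2^{-h}$ for $h=2ah_0$ and large $n$. By Lemma 4(a) again,
$$\sum_{y:\,|K_y|\le\omega_1n}q_y\le O(n^3)\,e^{\beta h_0}\,e^{n(\sigma(\omega_1)-\beta\omega_1)}=o(1).$$
It follows that any numbers $e_y\in[0,1]$ with $\sum_yq_ye_y\ge1$ satisfy
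$$\sum_ye_y\ge\tfrac12e^{\beta(\omega_1n-h_0)}\ge e^{(\kappa-\varepsilon/4)n}.\tag{3}$$
In particular, every cover is at least this large.

Suppose that some refutation is smaller than claimed. Lemma 1 gives an $(S,d+3)$-simple winning strategy with
$$S\le e^{(\kappa-\varepsilon+o(1))n}\le2^n\qquad\text{and}\qquad\log^{d+4}S=O(N^{1/C}).$$
We have $n\le N^{1/C}$ and $2h\le28an/\log N$. So for large $n$,
$$(c\,n\log^{d+4}S)^{2h}\le(N^{3/C})^{2h}\le2^{84an/C}\le e^{\varepsilon n/4}.$$
By Lemma 4(d), Theorem 1 applies with $L\le e^{\varepsilon n/4}$. It gives $\sum_ye_y\le e^{(\kappa-\varepsilon/2+o(1))n}$, which contradicts (3).

*Upper bound.* Choose greedily a set $\mathcal C\subseteq\{0,1\}^n$ of size at least $2^{(1-H(\delta))n}$ with pairwise distances at least $\delta n$. Let $w=\lfloor\omega_2n\rfloor$ and
$$\mathcal Y=\{y\in\mathcal C:|K_y|=w\}.$$
By Lemma 4(a), $|\mathcal Y|\le e^{(\kappa+\varepsilon/2)n}$. We show that w.h.p. $\mathcal Y$ is a cover.

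Fix the existential parts and an assignment $x$. The universal parts are satisfied by $x$ independently, each with probability $t=e^{-\beta}$. Moreover, $\phi(x,y)$ holds exactly when this happens for all clauses of $K_y$. Define $\mu$ and $\Delta$ for the sets $K_y$, $y\in\mathcal Y$, as in Fact 2. A union bound over $x$ gives
$$\Pr[\mathcal Y\text{ is not a cover}]\le2^N\exp\big(-\mu^2/(2\mu+2\Delta)\big).\tag{4}$$

It remains to estimate $\mu=t^w|\mathcal Y|$ and $\Delta$ over the choice of the existential parts. Since $2^k\ge n^5$,
$$\pi:=\Pr[|K_y|=w]=(1+o(1))\,e^{-W}W^w/w!=2^{-n}e^{(\sigma(\omega_2)+o(1))n}.$$
By the choice of $\delta$, we get $\mathbb E\mu=t^w\pi|\mathcal C|=e^{\Omega(n)}$.

For distinct $y,y'\in\mathcal C$, inequality (1) gives $mr\le N^{-2}$. The probability that $|K_y|=|K_{y'}|=w$ and $|K_y\cap K_{y'}|=j$ is at most
$$\frac{(mr)^j}{j!}\Big(\frac{W^{w-j}}{(w-j)!}\Big)^2(1-2^{1-k}+r)^{m-2w}\le(1+o(1))\,\pi^2\,\frac{N^{-2j}}{j!},$$
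where we used $w\le W$. Summing over $j\ge0$ gives $\mathbb E\mu^2\le(1+o(1))(\mathbb E\mu)^2$. Summing over $j\ge1$ with weights $t^{2w-j}$ gives $\mathbb E\Delta=O((\mathbb E\mu)^2/N^2)$. By the inequalities of Chebyshev and Markov, w.h.p. $\mu^2/(2\mu+2\Delta)\ge N^{3/2}$. Then the bound in (4) tends to zero.

To obtain a refutation, derive $\lnot\phi$ from the matrix of $\mathrm{Neg}(\Phi)$. For each $y\in\mathcal Y$, derive $\lnot\phi(X,y)$ by $n$ reductions with constants. Together these lines imply $0$. The size is $|\mathcal Y|\,n^{O(1)}$. The claim about term-resolution follows from Section 2.1. ∎

## 4 A Further Remedy—Counting Gates

Lemma 2 fails in the presence of counting gates, since a product of parities has many monomials. This section shows by a different argument that close to the threshold, such gates do not give short proofs either. Throughout the section, every clause has exactly one universal literal.

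### 4.1 Low Degree and Compression

For $A\subseteq\{0,1\}^N$, let $A^0,A^1\subseteq\{0,1\}^{N-1}$ be its two slices along the first coordinate. The *compression* of $A$ is defined recursively by
$$A^\downarrow=\big(\{0\}\times(A^0\cup A^1)^\downarrow\big)\ \cup\ \big(\{1\}\times(A^0\cap A^1)^\downarrow\big),$$
with $A^\downarrow=A$ for $N=0$. By induction, compression preserves cardinality and inclusion, and $A^\downarrow$ is downward closed. Also by induction, a subcube that fixes the coordinates in $V$ is sent to the subcube that fixes them all to $0$.

Write $|z|$ for the number of ones in $z$ and define
$$\mathrm{bd}(A)=\sum_{z\in A^\downarrow}(N-2|z|).$$
Since $A^\downarrow$ is downward closed, this is the number of hypercube edges that leave $A^\downarrow$. The inclusion $(A\cap B)^\downarrow\subseteq A^\downarrow\cap B^\downarrow$ gives $|A^\downarrow\triangle B^\downarrow|\le|A\triangle B|$, and hence
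$$|\mathrm{bd}(A)-\mathrm{bd}(B)|\le N\,|A\triangle B|.\tag{5}$$

**Lemma 5.** *If the indicator of $A$ has degree at most $D$ over some field, then $\mathrm{bd}(A)\le D|A|$.*

*Proof.* The monomials $x^z=\prod_{i:z_i=1}x_i$ with $z\in A^\downarrow$ form a basis of the functions on $A$. This is known [2, 21], and the argument is short. Given $f$, induction provides a combination $g$ of the monomials of $(A^0\cap A^1)^\downarrow$ that equals $f(1,\cdot)-f(0,\cdot)$ on $A^0\cap A^1$. On $A$, the function $f-x_1g$ does not depend on $x_1$. By induction it is a combination of the monomials of $(A^0\cup A^1)^\downarrow$. So the $|A|$ monomials span the space.

The bilinear form $\langle f,g\rangle=\sum_{x\in A}(-1)^{|x|}f(x)g(x)$ is nondegenerate, so its Gram matrix in this basis has nonzero determinant. Hence there is a permutation $z\mapsto z'$ of $A^\downarrow$ with $\langle x^z,x^{z'}\rangle\ne0$ for all $z$.

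The alternating sum over $\{0,1\}^N$ of a polynomial of degree less than $N$ is zero. Applying this to $1_A\,x^zx^{z'}$ shows that $|z|+|z'|+D\ge N$. Now sum over $z\in A^\downarrow$. ∎

For $I\subseteq Y$, define the *overlap* $\mathrm{ov}(I)$ as the sum of $2^{-|V_y\cup V_{y'}|}$ over all ordered pairs $y\ne y'$ that agree on $I$.

**Theorem 3.** *Fix a prime $p$ and a depth $d$. Suppose every clause has one universal literal, $|V_y|\ge w$ for all $y$, and $\mathrm{ov}(\{y_1,\dots,y_s\})\le1/N$. If the functions $f_1,\dots,f_s$ of some winning strategy have depth-$d$ circuits of size $S$ with $\mathrm{MOD}_p$ gates, then*
$$w=O(\log S+s+\log N)^{d+1}.$$

*Proof.* We bound the sum of $\mathrm{bd}(A_v)$ over $v\in\{0,1\}^s$ from both sides.

Fix $v$, and let $y$ range over the extensions of $v$ with $q_y>0$. The set $T_y=\{x:\phi(x,y)=1\}$ is a subcube that fixes $V_y$. Put $M_y=T_y^\downarrow$ and $U=\bigcup_yT_y$. The set $U^\downarrow$ contains $A_v^\downarrow$ and all the $M_y$, and $|U^\downarrow|\le\sum_y|M_y|$.

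Call a point *good* if it lies in exactly one $M_y$. Let $B_v$ be the set of all other points of $U^\downarrow$. Then
$$|B_v|\le\sum_y|M_y|-\#\{\text{good points}\}\le\sum_{y\ne y'}|M_y\cap M_{y'}|.$$
Since $|M_y\cap M_{y'}|=2^{N-|V_y\cup V_{y'}|}$, the assumption on the overlap gives $\sum_v|B_v|\le2^N/N$.

Let $z\in A_v^\downarrow$ be good, say $z\in M_y$. Raising any coordinate in $V_y$ gives a point outside $M_y$. That point is also outside every other $M_{y'}$, because $M_{y'}$ is downward closed and does not contain $z$. So it lies outside $A_v^\downarrow$ or in $B_v$. A point of $B_v$ is reached in this way at most $N$ times. Thus $\mathrm{bd}(A_v)\ge w(|A_v|-|B_v|)-N|B_v|$. As $w\le N$,
$$\sum_v\mathrm{bd}(A_v)\ge(w-2)2^N.$$

On the other hand, $A_v$ has a circuit of depth $d+1$ and size $O(sS)$. Apply Fact 3 with $\eta=2^{-s}/N$. It gives a set $A'_v$ with $|A_v\triangle A'_v|\le\eta2^N$ whose indicator has degree at most $D=O(\log S+s+\log N)^{d+1}$. We may assume $D\le N$. By (5) and Lemma 5,
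$$\mathrm{bd}(A_v)\le D|A'_v|+N\eta2^N\le D|A_v|+2N\eta2^N.$$
The sum over $v$ is therefore at most $(D+2)2^N$, and $w\le D+4$. ∎

### 4.2 Random Formulas at the Threshold

Let $a=1$ and $m=\lceil2^{k+1}(n-\rho)\ln2\rceil$. A fixed $x$ has $(1+o(1))2^\rho$ answers in expectation, so the formula is false w.h.p. if $\rho\to-\infty$. A logarithmic $\rho$ makes it true, but hard.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $a=1$, let the parameters be $C$-admissible, and let*
$$m=\lceil2^{k+1}(n-\rho)\ln2\rceil\qquad\text{with}\qquad2\log N\le\rho\le k/16.$$
*For every fixed prime $p$ and depth $d$, w.h.p. the random formula is true and every depth-$d$ negation-refutation with $\mathrm{MOD}_p$ gates has size $2^{\Omega(n^{1/(d+4)})}$.*

*Proof.* For large $n$ we have $n\le W\le2n$, so we can use Lemma 4 with $\alpha=1$. Choose $\omega_0>0$ with $\sigma(\omega_0)<0$, and $0<\delta<1/2$ with $H(\delta)<\omega_0$. Let $C=\max(80,2/\delta)$. By Lemma 4(a) and (c), w.h.p. all $y$ satisfy
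$$|K_y|>\omega_0n\qquad\text{and}\qquad|V_y|\ge\omega_0n-h_0.\tag{6}$$
Put $\gamma=2^{-k}$ and $Z=2^\rho$. Then $N^2\le Z\le2^{k/16}=n^{O(1)}$ and $2^ne^{-W/2}\le Z$.

*The formula is true.* Define $\mu$ and $\Delta$ as in Fact 2, now for all the sets $K_y$ and with $t=1/2$. Then $\mathbb E\mu=2^n(1-\gamma/2)^m=(1+o(1))Z$.

With $r$ as in (1), a pair $y\ne y'$ contributes to $\mathbb E\Delta$ exactly
$$(1-\gamma+r/2)^m-(1-\gamma)^m=\int_0^{r/2}m(1-\gamma+u)^{m-1}\,du\le2e^{-W}(e^{mr/2}-1).$$
The covariance of $2^{-|K_y|}$ and $2^{-|K_{y'}|}$ is $(1-\gamma+r/4)^m-(1-\gamma/2)^{2m}$, which is at most this contribution. Hence $\mathrm{Var}\,\mu\le\mathbb E\mu+\mathbb E\Delta$.

We split $\mathbb E\Delta$ according to the distance $j$ between $y$ and $y'$, using $mr\le We^{-jk/n}$.

- If $1\le j\le n/k$, then $1-e^{-jk/n}\ge jk/(2n)$. The pairs at distance $j$ contribute at most $2Z(n2^{-k/3})^j$.
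- If $n/k<j\le n/8$, then $1-e^{-jk/n}>0.63$, whereas $H(1/8)<0.55$. All these pairs together contribute $2^{-\Omega(n)}$.
- The pairs with $j>n/8$ together contribute at most $2Z^2We^{-k/8}=O(n2^{-k/20})$.

Since $k\ge80\log N$, we get $\mathbb E\Delta\le N^{-3}$. So w.h.p.
$$\mu=(1+o(1))Z\qquad\text{and}\qquad\Delta\le N^{-2}.$$
Inequality (4), applied with $\mathcal Y=\{0,1\}^n$, shows that the formula is true w.h.p.

*No partial assignment is heavy.* Let $s=\lceil3\rho\rceil$ and $\lambda=n^2Z2^{-s}$. Give each $y$ the weight $2^{-|K_y|}$. We claim that w.h.p., for every assignment $v$ to any $s$ existential variables, the extensions of $v$ have total weight at most $\lambda$.

Consider the $s$-tuples of extensions of $v$ whose pairwise distances are at least $\delta n$. Let $\Sigma_v$ be the sum, over these tuples, of the product of their weights. If $j$ members of a tuple falsify the existential part of a clause, that clause contributes the factor $2^{-j}\le1-j/2+\binom j2/4$. By (1), the expected product for one tuple is at most
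$$\exp(-sW/2+s^2We^{-\delta k})\le2(Z2^{-n})^s.$$
There are at most $2^{(n-s)s}$ tuples, so $\mathbb E\Sigma_v\le2(\lambda/n^2)^s$. There are at most $(2n)^s$ choices of $v$. By Markov's inequality, w.h.p. all of them have $\Sigma_v<(\lambda/2)^s$.

By (6), a ball of radius $\delta n$ has weight $2^{-\Omega(n)}\le\lambda/(2s)$. Suppose the extensions of $v$ had weight more than $\lambda$. Choosing the members of a tuple one at a time, we would always have weight at least $\lambda/2$ available. This would give $\Sigma_v\ge(\lambda/2)^s$, so the claim follows.

*The overlaps are small.* Let $|I|=s$. Separating the pairs with disjoint $K_y,K_{y'}$ from the others gives
$$\sum_{y\ne y'\text{ agreeing on }I}2^{-|K_y\cup K_{y'}|}\le\mu\lambda+\Delta\le3n^2/N^2.$$
We have $|V_y\cup V_{y'}|=|K_y\cup K_{y'}|-\mathrm{rep}(y,y')$. So the pairs with $\mathrm{rep}(y,y')\le\log n$ contribute at most $3n^3/N^2\le1/(2N)$ to $\mathrm{ov}(I)$.

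We bound all remaining pairs at once, regardless of $I$. Given the existential parts, (2) shows that their expected contribution is at most
$$(\mu^2+\Delta)\sum_{j>\log n}(2N^{-1/2})^j,$$
which is smaller than any inverse polynomial. Hence w.h.p. $\mathrm{ov}(I)\le1/N$ for every $I$ of size $s$.

*The lower bound.* Take a depth-$d$ negation-refutation of size $S_0$ with $\mathrm{MOD}_p$ gates, for any order of $Y$. By Lemma 1, Theorem 3, and (6),
$$\omega_0n-h_0=O(\log S_0+\log n)^{d+4}.$$
Therefore $\log S_0=\Omega(n^{1/(d+4)})$. ∎

## 5 Summary, Conclusions, and Future Work

This paper examines whether refuting the negation removes the weakness of term-resolution on typical inputs. For random $\forall\exists$ formulas with enough universal variables and logarithmic clause width, it does not. At every fixed density between the trivial phase and the false phase, bounded-depth Frege with universal reduction needs exponential proofs. When the number of universal variables is large enough for the depth, the exponent is, up to $\varepsilon$, that of listing a cover. Counting gates do not give short proofs either, at least with one universal literal per clause and next to the threshold.

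The results also indicate where the savings of negation-refutation come from. In $\bigwedge_i(x_i\leftrightarrow y_i)$, all responses depend on the same universal variables, so one computation serves all of them. Theorem 1 shows that when responses depend on different variables, a bounded-depth proof must pay for nearly every one.

Three questions remain.

- **Constant width.** Our bounds need wide clauses, and we do not know whether they hold for constant $k$.
- **Counting gates away from the threshold.** Theorem 4 covers only a narrow window. It is open whether it extends to the whole interval of Theorem 2.
- **The cost of propositional reasoning.** The upper bound in Theorem 2 does not charge for verifying that a cover is a cover. With that cost included, the shortest proofs may be much longer still.

## References

1. C. Ansótegui, C. Gomes, B. Selman. The Achilles' heel of QBF. AAAI 2005.
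2. R. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics* 18, 2002.
3. O. Beyersdorff, J. Blinkhorn, L. Hinde. Size, cost, and capacity: a semantic technique for hard random QBFs. *Logical Methods in Computer Science* 15(1), 2019.
4. O. Beyersdorff, I. Bonacina, L. Chew, J. Pich. Frege systems for quantified Boolean logic. *J. ACM* 67(2), 2020.
5. O. Beyersdorff, L. Hinde, J. Pich. Reasons for hardness in QBF proof systems. ECCC TR17-044.
6. G. Bresler, B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. arXiv:2106.02129.
7. H. Chen, Y. Interian. A model for generating random quantified Boolean formulas. IJCAI 2005.
8. N. Chukhin. Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231.
9. V. Chvátal, E. Szemerédi. Many hard examples for resolution. *J. ACM* 35(4), 1988.
10. J. Conneryd. Random $(\log n)$-CNF formulas are hard for depth-2 Frege with modular gates. arXiv:2610.40397.
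11. N. Fleming, D. Pankratov, T. Pitassi, R. Robere. Random $\Theta(\log n)$-CNFs are hard for cutting planes. FOCS 2017.
12. A. Frieze, N. Wormald. Random $k$-SAT: a tight threshold for moderately growing $k$. *Combinatorica* 25, 2005.
13. D. Gamarnik, A. Jagannath, A. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063.
14. D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204.
15. E. Giunchiglia, M. Narizzano, A. Tacchella. Clause/term resolution and learning in the evaluation of quantified Boolean formulas. *JAIR* 26, 2006.
16. S. Gryaznov, N. Talebanfard. Bounded-depth Frege lower bounds for random 3-CNFs via deterministic restrictions. arXiv:2403.02275.
17. P. Harsha, T. Molli, A. Shankar. Criticality of $\mathsf{AC}^0$-formulae. arXiv:2212.08397.
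18. P. Hrubeš, P. Pudlák. Random formulas, monotone circuits, and interpolation. FOCS 2017.
19. M. Janota. An Achilles' heel of term-resolution. arXiv:1704.01071.
20. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
21. S. Moran, C. Rashtchian. Shattered sets and the Hilbert function. MFCS 2016.
22. A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes* 41, 1987.
23. B. Rossman. On the constant-depth complexity of $k$-clique. STOC 2008.
24. R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC 1987.
25. R. Smolensky. On representations by low-degree polynomials. FOCS 1993.
26. A. Tal. Tight bounds on the Fourier spectrum of $\mathsf{AC}^0$. CCC 2017.
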